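# A Coin Toss Proves Statistic Recovery in Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) can reproduce some statistics of a target exactly even when it approximates the target poorly. Marks, Paccagnan and van der Wilk (2026) explained this by symmetry. If a group preserves the target and the variational family, then every compatible statistic of a unique $f$-divergence minimiser is fixed by the group. We give a short, self-contained proof of their theorem, for arbitrary measurable spaces, groups and $f$-divergences. A fair coin decides whether a sample comes from the target or from the approximation, and the objective is written in terms of the posterior of that coin. Applying a symmetry to the sample changes neither the coin nor its posterior, so the objective is unchanged. The only calculation is one line of Bayes' rule. Since convexity plays no part, the proof also covers objectives that violate the data-processing inequality.

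## 1 Introduction

Variational inference replaces a distribution $\mathbb P$ by the closest member $\mathbb Q^\star$ of a tractable family. The two usually differ, so it matters which features of $\mathbb P$ survive. Margossian and Saul (2025) showed that even and elliptical symmetry can protect the mean and the correlation matrix. Marks et al. (2026) then proved a single theorem covering general symmetries and statistics.

The analytic content of that theorem is that a symmetry $g$ of the target leaves the objective unchanged. One can check this by transforming the densities and changing variables in the integral. One can also quote the data-processing inequality, which moves the work into the proof of a stronger result. This raises a question:

> *Can we see that the objective is unchanged without transforming a density or proving an inequality?*

We can. Toss a fair coin $B$, draw $X$ from $\mathbb P$ on heads and from $\mathbb Q^\star$ on tails, and let $U$ be the probability of heads given $X$. The divergence is determined by the joint law of $B$ and $U$. An observer who is shown $g(X)$ in place of $X$ faces the problem of distinguishing $\mathbb P$ from the transformed approximation. That observer holds the same information, and so computes the same $U$. The two approximations therefore have equal objective values, and uniqueness forces them to coincide.

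**Main contributions**

1. We turn this observation into a complete proof of Theorem 3.1 of Marks et al. (2026), with no added hypotheses (Section 3 and Appendix A.2). It uses only the definitions of $f$-divergence and conditional expectation.

2. We show that the same proof applies to the log-variance loss and to importance-weighted objectives (Section 4).

## 2 Related work

Exact recovery under symmetry was established for location–scale families by Margossian and Saul (2025) and extended to $f$-divergences by Margossian, Rankin and Saul (2025). Both papers also give conditions under which the minimiser is unique. Berthet et al. (2026) study the constraints that symmetry places on the gradient of the objective for families generated by Lie groups. Equivariance of minimum $f$-divergence estimators was studied much earlier by Vajda (1984).

That $f$-divergences are invariant under invertible maps is classical (Ali and Silvey, 1966; Csiszár, 1967). For smooth maps it follows from a Jacobian calculation (Qiao and Minematsu, 2010). In general it follows from data processing (Liese and Vajda, 2006; Polyanskiy and Wu, 2025, Theorem 7.4). Butucea et al. (2026, Proposition 2 and Remark 9) prove invariance under maps that retain the likelihood ratio, and single out maps that generate the whole $\sigma$-algebra. That is also the property of a symmetry that we use.

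Our closest source is Marks et al. (2026), to whom the theorem and its framework are due. We keep their concluding step, the familiar principle that a unique optimum of a symmetric problem is symmetric. The coin is also borrowed. Describing a statistical experiment by the law of its posterior goes back at least to Blackwell (1951), and Reid and Williamson (2011) express $f$-divergences through the posterior of a binary label. Our contribution is to use this description to remove the remaining calculations from the recovery proof. Appendix A.3 compares the arguments.

## 3 A posterior-based argument for statistic recovery

Write $\mathcal P$ for the probability measures on an arbitrary measurable space $(\mathcal X,\mathcal B)$. Given a target $\mathbb P\in\mathcal P$, a family $\mathcal Q\subseteq\mathcal P$ and an $f$-divergence $\mathcal D_f$ (Appendix A.1), the variational problem is

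$$
\operatorname*{argmin}_{\mathbb Q\in\mathcal Q}\ \mathcal D_f(\mathbb P\,\|\,\mathbb Q). \tag{$\star$}
$$

A *statistic* is a map $S$ from a subset $\operatorname{dom}(S)\subseteq\mathcal P$ to a set $\mathcal Y$. Let $\mathcal G$ be a group of measurable bijections of $\mathcal X$ with measurable inverses. It acts on $\mathcal P$ by $g_\#\pi(A)=\pi(g^{-1}(A))$. The hypotheses of Marks et al. (2026) are as follows.

> **Conditions.** For every $g\in\mathcal G$:
>
> (1) $g_\#\mathbb P=\mathbb P$.
>
> (2) $g_\#\mathbb Q\in\mathcal Q$ whenever $\mathbb Q\in\mathcal Q$.
>
> (3) $g_\#$ maps $\operatorname{dom}(S)$ into itself, and $S(g_\#\pi)$ depends on $\pi\in\operatorname{dom}(S)$ only through $S(\pi)$.

Condition (3) says that the rule $\rho_g(S(\pi)):=S(g_\#\pi)$ defines a map of $\operatorname{Im}(S)$ into itself. The *fixed set* is

$$
\Gamma_S(\mathcal G):=\{y\in\operatorname{Im}(S)\mid \rho_g(y)=y\ \text{for all } g\in\mathcal G\}.
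$$

We add one object to this framework.

**Definition 3.1 (Labelled sample).** A *labelled sample* of $(\mathbb P,\mathbb Q)$ is a random pair $(B,X)$ in which $B$ is uniform on $\{0,1\}$, and $X$ has law $\mathbb P$ given $B=1$ and law $\mathbb Q$ given $B=0$. Its *posterior* is $U:=\mathbb E[B\mid\sigma(X)]$.

A labelled sample always exists: take the two coordinates of $\{0,1\}\times\mathcal X$ under $\frac12(\delta_1\otimes\mathbb P+\delta_0\otimes\mathbb Q)$. Bayes' rule expresses the objective through $(B,U)$, and replacing $X$ by $g(X)$ leaves this pair as it is. These two facts give the theorem.

**Theorem 3.2 (Statistic recovery; Marks et al., 2026, Theorem 3.1).** *Suppose that $\mathbb P\in\operatorname{dom}(S)$, that $\mathcal Q\subseteq\operatorname{dom}(S)$, and that Conditions (1)–(3) hold. If $(\star)$ has exactly one solution $\mathbb Q^\star$, then*

$$
S(\mathbb P),\ S(\mathbb Q^\star)\in\Gamma_S(\mathcal G).
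$$

The proof is in Appendix A.2. In particular, $S(\mathbb Q^\star)=S(\mathbb P)$ whenever the fixed set has one element.

**Remark 3.3.** No topology is assumed on $\mathcal X$ or $\mathcal G$. The measures need not be absolutely continuous with respect to one another, and the divergence may be infinite. The location–scale and von Mises–Fisher corollaries of Marks et al. (2026) follow from the theorem exactly as in their paper.

## 4 Posterior-determined objectives: guarantees without data processing

The proof uses only one property of the objective.

**Definition 4.1 (Posterior-determined objective).** An objective $\mathcal L\colon\mathcal Q\to[0,\infty]$ is *posterior-determined* if $\mathcal L(\mathbb Q)$ depends only on the law of $(B,U)$ for a labelled sample of $(\mathbb P,\mathbb Q)$.

For two examples, suppose that each $\mathbb Q\in\mathcal Q$ has the same null sets as $\mathbb P$, and write $w=d\mathbb P/d\mathbb Q$. The log-variance loss (Richter et al., 2020) and the gap in the importance-weighted bound (Burda et al., 2016) are, up to a constant factor,

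$$
\operatorname{Var}_{\mathbb Q}(\log w)
\qquad\text{and}\qquad
-\mathbb E\log\Big(\frac1K\sum_{k=1}^K w(X_k)\Big),\quad X_1,\dots,X_K\overset{\text{iid}}{\sim}\mathbb Q .
$$

The variance is taken to be infinite if $\log w\notin L^2(\mathbb Q)$. Both quantities depend only on the law of $w$ under $\mathbb Q$. Bayes' rule, equation (A.3) below, gives $w(X)=U/(1-U)$ almost surely. The law in question is thus that of $U/(1-U)$ given $B=0$, and both objectives are posterior-determined.

Data processing cannot supply the guarantee for the first of these, because the inequality fails. On three points, take $\mathbb Q=(\frac14,\frac14,\frac12)$ and $w\propto(1,9,e^{-t})$. Merging the first two points gives masses $(\frac12,\frac12)$ and a ratio proportional to $(5,e^{-t})$. The log-variance loss changes from

$$
\tfrac14(t+\log3)^2+\tfrac12(\log3)^2
\qquad\text{to}\qquad
\tfrac14(t+\log5)^2,
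$$

which is an increase for large $t$.

The last two paragraphs of the proof in Appendix A.2 apply to any posterior-determined objective, with Definition 4.1 in place of (A.4). This gives the following extension.

**Corollary 4.2.** *Theorem 3.2 remains true when $\mathcal D_f(\mathbb P\,\|\,\cdot)$ is replaced by any posterior-determined objective, including the two above.*

## 5 Discussion

Statistic recovery follows from the fact that an invertible transformation of a sample carries the same information as the sample. In this form the argument needs no calculation involving the symmetry or the shape of the generator $f$. There is little left to remove, since the theorem itself implies the invariance of $f$-divergences (Appendix A.4). Our argument does not address when the minimiser is unique. That remains a hypothesis to be checked in each model.

## A Additional material for Section 3

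### A.1 Definition of $f$-divergences

We use the same definition as Marks et al. (2026), taken from Polyanskiy and Wu (2025, Definition 7.1). Let $f\colon(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Put $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. If $\mathbb P$ and $\mathbb Q$ have densities $p$ and $q$ with respect to a $\sigma$-finite measure $\mu$, then

$$
\mathcal D_f(\mathbb P\,\|\,\mathbb Q):=\int_{\{q>0\}}q\,f(p/q)\,d\mu+f'(\infty)\,\mathbb P(q=0), \tag{A.1}
$$

where $0\cdot\infty=0$. The definition permits any such $\mu$. We take $\mu=\mathbb P+\mathbb Q$, with $0\le p\le1$ and $q=1-p$, so that it reads

$$
\mathcal D_f(\mathbb P\,\|\,\mathbb Q)=\int_{\{p<1\}}f\Big(\frac{p}{1-p}\Big)\,d\mathbb Q+f'(\infty)\,\mathbb P(p=1). \tag{A.2}
$$

### A.2 Proof of Theorem 3.2

We first express the objective through the posterior, then apply a symmetry, and finally read off the statistic. A semicolon inside an expectation restricts it to the event that follows.

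**Proof.** Let $(B,X)$ be any labelled sample of any pair $(\mathbb P,\mathbb Q)$, with posterior $U$, and let $\mu$ and $p$ be as in (A.2). Since $X$ has law $\mu/2$,

$$
\mathbb E[B\,\mathbf 1_A(X)]=\tfrac12\mathbb P(A)=\mathbb E[p(X)\,\mathbf 1_A(X)]\qquad\text{for all }A\in\mathcal B. \tag{A.3}
$$

Thus $U=p(X)$ almost surely, and (A.2) becomes

$$
\mathcal D_f(\mathbb P\,\|\,\mathbb Q)=\mathbb E\Big[f\Big(\frac U{1-U}\Big);\,U<1\ \Big|\ B=0\Big]+f'(\infty)\Pr(U=1\mid B=1). \tag{A.4}
$$

Now let $(B,X)$ be a labelled sample of $(\mathbb P,\mathbb Q^\star)$, and let $g\in\mathcal G$. By Condition (1), $(B,g(X))$ is a labelled sample of $(\mathbb P,g_\#\mathbb Q^\star)$. Each of $X$ and $g(X)$ is a measurable function of the other, so $\sigma(g(X))=\sigma(X)$. The two samples therefore have the same $B$ and the same $U$, and (A.4) gives

$$
\mathcal D_f(\mathbb P\,\|\,g_\#\mathbb Q^\star)=\mathcal D_f(\mathbb P\,\|\,\mathbb Q^\star).
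$$

By Condition (2), $g_\#\mathbb Q^\star\in\mathcal Q$, so uniqueness gives $g_\#\mathbb Q^\star=\mathbb Q^\star$. Hence $\rho_g(S(\pi))=S(g_\#\pi)=S(\pi)$ for both $\pi=\mathbb P$ and $\pi=\mathbb Q^\star$, and for every $g\in\mathcal G$. $\square$

### A.3 Differences relative to earlier proofs

The earlier routes end with the same appeal to uniqueness. They differ from ours in how they compare the two objective values.

**Change of variables.** Marks et al. (2026, Lemma A.1) take five steps:

1. Push forward a dominating measure and check that it dominates the new pair.
2. Identify the two new densities.
3. Make $f$ nonnegative, using a subgradient and a proof that adding $a(t-1)$ to $f$ preserves the divergence.
4. Change variables in the integral.
5. Transform the singular term separately.

Their argument can be trimmed, for instance by dropping the third step. Any version of it must still find the transformed densities and match the two resulting integrals. Our proof replaces all five steps by (A.3), in which $g$ does not appear, and the identity $\sigma(g(X))=\sigma(X)$. Both objective values are then the same expression in the same random variables, singular term included.

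**Data processing.** The inequality $\mathcal D_f(g_\#\mathbb P\,\|\,g_\#\mathbb Q)\le\mathcal D_f(\mathbb P\,\|\,\mathbb Q)$ gives the theorem at once, but it contains all of the analytic work. Its usual proof identifies the transformed densities as conditional expectations and applies Jensen's inequality, with extra care where a density vanishes. Other proofs first establish a representation of $\mathcal D_f$ as a supremum or as a mixture of Bayes risks. We need none of these results, since (A.4) is the definition with $U$ substituted for $p(X)$.

**Sufficiency.** Invariance under sufficient statistics, as in Butucea et al. (2026), includes the required equality as a special case. Citing it would again leave the work to another proof. Our argument is closest to this one in spirit, but it never has to determine the likelihood ratio of the transformed pair as a function on $\mathcal X$.

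### A.4 The theorem implies divergence invariance

This subsection is not used in the proof. It shows that any proof of Theorem 3.2 also proves the general invariance of $f$-divergences.

**Proposition A.1.** *The statement of Theorem 3.2 implies that $\mathcal D_f(g_\#\mathbb P\,\|\,g_\#\mathbb Q)=\mathcal D_f(\mathbb P\,\|\,\mathbb Q)$ for all $\mathbb P,\mathbb Q\in\mathcal P$ and every measurable bijection $g$ of $\mathcal X$ with measurable inverse.*

**Proof.** On $\mathcal X\times\{0,1\}$, define an involution by $\tau(x,0)=(g(x),1)$ and $\tau(x,1)=(g^{-1}(x),0)$. Write $[\alpha,\beta]=\frac12(\alpha\otimes\delta_0+\beta\otimes\delta_1)$, so that $\tau_\#[\alpha,\beta]=[(g^{-1})_\#\beta,\,g_\#\alpha]$. Then $\tau$ preserves the target $[\mathbb P,g_\#\mathbb P]$ and exchanges

$$
\mathbb Q_1=[\mathbb Q,g_\#\mathbb P]\qquad\text{and}\qquad\mathbb Q_2=[\mathbb P,g_\#\mathbb Q].
$$

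Split (A.1) over the two copies of $\mathcal X$ and use $f(1)=0$. The objective values at $\mathbb Q_1$ and $\mathbb Q_2$ are then $\frac12\mathcal D_f(\mathbb P\,\|\,\mathbb Q)$ and $\frac12\mathcal D_f(g_\#\mathbb P\,\|\,g_\#\mathbb Q)$.

If these differed, then $\mathbb Q_1\neq\mathbb Q_2$ and the family $\{\mathbb Q_1,\mathbb Q_2\}$ would have a unique minimiser. Theorem 3.2, with $\mathcal G=\{\mathrm{id},\tau\}$ and $S(\pi)=\pi$, would make that minimiser $\tau$-invariant. This is impossible, because $\tau$ exchanges the two distinct members. $\square$
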